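# CONFIDENCE SETS FOR ONE COEFFICIENT IN GAUSSIAN REGRESSION WITH A KNOWN ADAPTIVE DESIGN: THE EXPONENTS 0, 1/3 AND 1/2

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 62F25; Secondary 62M05, 60G44, 42B25.

*Key words and phrases.* martingale, deviation probability, adaptive design, confidence set, Kakeya maximal function, nonlinear filtering.

ABSTRACT. Consider a linear diffusion or regression model with $p$ coefficients, Gaussian noise of known variance, and regressors that depend on the past through an arbitrary known rule. We work on the event that the eigenvalues of the observed information lie between $1$ and $S$. For $p\ge2$, confidence intervals for one coefficient must in the worst case exceed the standard error by a factor of order $\sqrt{\log S}$. We determine the exponent of the corresponding factor for general confidence sets, whose size is their Lebesgue measure and whose coverage is required at every parameter value. For diffusion models, with $p$ and the level fixed, the factor is $(\log S)^{\gamma_p+o(1)}$, where $\gamma_1=\gamma_2=0$, $\gamma_3=1/3$, and $\gamma_p=1/2$ for $p\ge4$. The upper bounds also hold in discrete time. No ergodicity is assumed. For $p=2,3$ the sets come from a minimax argument and are not explicit.

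## 1. INTRODUCTION. STATISTICAL EXAMPLES

In a Gaussian linear regression with deterministic design and information matrix $V$, the maximum likelihood estimate (MLE) $\widehat\theta$ of $\theta\in\mathbb R^p$ satisfies

$$\mathbf P_\theta\big(|z^*\widehat\theta-z^*\theta|>\lambda\sqrt w\big)\le2e^{-\lambda^2/2},\qquad w=z^*V^{-1}z.\tag{1.1}$$

Here $z\ne0$ is a fixed vector and $^*$ denotes transposition. Thus $z^*\theta$ can be confined to a set of length $O(\sqrt w)$. We ask how much of this conclusion survives when the design reacts to the observations, as it does in the following models.

*Example* 1.1 (Discrete time). Let

$$Y_t=f_t^*\theta+\sigma_t\varepsilon_t,\qquad t=1,\dots,T,\tag{1.2}$$

where the $\varepsilon_t$ are independent standard normal, and $f_t\in\mathbb R^p$ and $\sigma_t>0$ are known functions of $Y_1,\dots,Y_{t-1}$. This covers linear and nonlinear autoregression and sequentially planned experiments. The observed information is $V=\sum_t\sigma_t^{-2}f_tf_t^*$.

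*Example* 1.2 (Diffusion model). Let

$$dX_t=\theta^*f_t\,dt+dW_t,\qquad0\le t\le T,\tag{1.3}$$

where $W$ is a scalar Wiener process, $f_t$ is a known functional of the past, and $T$ is a stopping time. Now $V=\int_0^Tf_tf_t^*dt$, and $\widehat\theta-\theta=V^{-1}M_T$ with the martingale $M_t=\int_0^tf_s\,dW_s$.

In both examples $V$ is random. We restrict attention to the observable event

$$\mathfrak A=\{I\le V\le SI\}.$$

Liptser and Spokoiny [14] proved substitutes for (1.1) of the form $P(\lambda)e^{-\lambda^2/2}$, with a polynomial $P$. On $\mathfrak A$, its coefficients are of order $\log S$ for $p=1$, but they are powers of $S$ for $p\ge2$. The resulting intervals have lengths of order $\sqrt{w\log\log S}$ and $\sqrt{w\log S}$, respectively. The logarithm also appears in the consistency condition $\log\lambda_{\max}(V)=o(\lambda_{\min}(V))$ of Lai and Wei [11] and in the method of mixtures [4, 1]. See [2] for recent work on scale-free bounds.

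This loss is real. Lattimore [12] showed that the MLE suffers it. Khamaru, Deshpande, Lattimore, Mackey and Wainwright [10] obtained logarithmic lower bounds, for every $p\ge2$, for all estimators and all confidence intervals. Other work restores asymptotic normality by reweighting [5, 10], by limiting the number of adaptive regressors [13], or by a stability assumption [17].

A lower bound for intervals shows that two distant values of $z^*\theta$ can be confused. It does not say how large the set of plausible values must be. The classical measure of this is the Lebesgue measure $|\mathcal C|$ of a confidence set. Its expectation is the integrated probability of accepting false values [16].

Fix $\alpha\in(0,1)$. Let $\ell_p(S)$ be the infimum of the numbers $\ell$ with the following property: for every model (1.3), in the sense of Subsection 2.1, and every $z$, there is a data-dependent set $\mathcal C\subset\mathbb R$ such that

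$$|\mathcal C|\le\ell\sqrt w\ \text{ on }\mathfrak A,\qquad\sup_{\theta\in\mathbb R^p}\mathbf P_\theta(z^*\theta\notin\mathcal C,\ \mathfrak A)\le\alpha.\tag{1.4}$$

**Theorem 1.1.** *As $S\to\infty$, with positive constants $c,C$ depending only on $\alpha$ and $p$,*

$$\begin{aligned}c&\le\ell_p(S)\le C\sqrt{\log\log S},&&p=1,2,\\ c\Big(\frac{\log S}{\log\log S}\Big)^{1/3}&\le\ell_p(S)\le(\log S)^{1/3+o(1)},&&p=3,\\ c\sqrt{\log S}&\le\ell_p(S)\le C\sqrt{\log S},&&p\ge4.\end{aligned}$$

So the logarithm of Lai and Wei can be beaten by confidence sets exactly when $p\le3$. The case $p=1$ and the upper bound for $p\ge4$ were known. For $p=2$ we prove a non-asymptotic bound $P(\lambda)e^{-\lambda^2/2}$ whose coefficient is a power of $\log S$, as in the scalar case. The confidence set is then the usual interval together with a small additional set.

Our sets for $p=2,3$ depend on the design rule and may be disconnected. We make no claim for unknown rules or non-Gaussian noise.

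Section 2 gives the upper bounds and Section 3 the lower bounds. Section 4 returns to the examples.

## 2. DEVIATION PROBABILITY FOR CONFIDENCE SETS

Throughout, $S\ge3$, $n=\log S$ and $\|h\|_V^2=h^*Vh$. Since $\mathfrak A$ is invariant under rotations, in this section we take $z=(1,0,\dots,0)^*$.

2.1. **The model.** A *design* consists of a filtered standard Borel probability space $(\Omega,(\mathcal F_t),\mathbf P_0)$, an $(\mathcal F_t)$-Wiener process $X$, a progressively measurable process $f$ and a stopping time $T$. Put $V_t=\int_0^{t\wedge T}f_sf_s^*ds$ and $V=V_T$. We stop the experiment if $\operatorname{tr}V_t$ reaches $2pS$, which changes nothing on $\mathfrak A$. Define

$$\frac{d\mathbf P_\theta}{d\mathbf P_0}=\exp\Big(\theta^*\int_0^Tf_t\,dX_t-\tfrac12\theta^*V\theta\Big).\tag{2.1}$$

Then (1.3) holds under $\mathbf P_\theta$. The statistician knows the design and observes $\omega\in\Omega$, so observed auxiliary randomization is allowed. The form (2.1) is preserved by affine changes of the parameter and by conditioning on the past at a stopping time.

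We use two standard inequalities. Integrate $\mathbf E_\theta\exp(\gamma^*M_T-\gamma^*V\gamma/2)\le1$ over a standard normal $\gamma$, and note that $I+V\le2V$ on $\mathfrak A$. This gives

$$\mathbf P_\theta\big(\|\widehat\theta-\theta\|_V^2>2p\log(1+S)+2\lambda^2,\ \mathfrak A\big)\le e^{-\lambda^2/2}.\tag{2.2}$$

Next, let $N$ be a scalar continuous local martingale with $N_0=0$. The exponential inequality on each dyadic range of $1+\langle N\rangle$ gives, as in [14],

$$\mathbf P\big(\exists t:\ \langle N\rangle_t\le S^4,\ |N_t|>\lambda\sqrt{1+\langle N\rangle_t}\big)\le Cn\,e^{-\lambda^2/4}.\tag{2.3}$$

These prove the upper bounds of Theorem 1.1 for $p\ge4$ and $p=1$.

2.2. **Reduction to a Bayes problem.** Duality between confidence sets of small measure and priors is a familiar idea, see [8]. We need the following form of it. Call a prior *simple* if it is a finite sum $\sum_ih_i(a)\,da\otimes\delta_{\eta_i}$, where $a=\theta_1$ and $\eta_i\in\mathbb R^{p-1}$.

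**Lemma 2.1.** *Let $\mathcal E\subset\Omega\times\mathbb R$ and $L:\Omega\to[0,\infty)$ be measurable. Suppose that for every simple prior $\mu$ there is a random set $D$ with $|D|\le L$ and*

$$\mathbf P_\mu\big((\omega,\theta_1)\in\mathcal E,\ \theta_1\notin D\big)\le\delta.$$

*Then there is one random set $D$ with $|D|\le2L$ for which this probability is at most $2\delta$ under every $\mathbf P_\theta$.*

*Proof.* The functions $\phi(\omega,a)\in[0,1]$ with $\int\phi\,da\le L$ a.s. form a convex weak-$*$ compact subset of $L^\infty(\mathbf P_0\otimes da)$. Put $R(\phi,\theta)=\mathbf E_\theta[(\mathbf 1_{\mathcal E}(1-\phi))(\omega,\theta_1)]$. For simple $\mu$, the integral $\int R\,d\mu$ is affine and weak-$*$ continuous in $\phi$. It is also affine in $\mu$.

The minimax theorem [9] therefore provides one $\phi$ with $\int R\,d\mu\le\delta$ for all simple $\mu$. Hence $R(\phi,(a,\eta))\le\delta$ for all rational $\eta$ and all $a$ outside a null set $D_0$. Since $\mathbf P_\theta$ is continuous in total variation, this extends to all $\eta$. Take $D=\{a:\phi(\omega,a)>1/2\}\cup D_0$. □

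2.3. **Bound for two parameters.** We use Córdoba's inequality [3]. Let $\mathcal M_dg(x)$ be the supremum of the averages of $|g|$ over all $1\times d$ rectangles in the plane that contain $x$, in any orientation. Then

$$\|\mathcal M_dg\|_2^2\le C\log(3/d)\,\|g\|_2^2,\qquad0<d\le1.\tag{2.4}$$

**Theorem 2.1.** *Let $p=2$. For every design, $\lambda\ge1$ and $0<\epsilon\le1$, there is a random set $D$ with $|D|\le\epsilon\sqrt w$ on $\mathfrak A$ such that, for all $\theta$,*

$$\mathbf P_\theta\big(|\widehat\theta_1-\theta_1|>\lambda\sqrt w,\ \theta_1\notin D,\ \mathfrak A\big)\le C\epsilon^{-2}(\lambda\log S)^6e^{-\lambda^2/2}.$$

*The constant $C$ is absolute.*

*Proof.* By Lemma 2.1 it suffices to treat a simple prior $\mu$. Write $\theta=(a,\eta)$ and

$$Q(\theta)=\|\theta-\widehat\theta\|_V^2=\frac{(a-\widehat a)^2}{w}+V_{22}\big(\eta-\widehat\eta+\beta(a-\widehat a)\big)^2,\qquad\beta=\frac{V_{12}}{V_{22}}.$$

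On $\mathfrak A$ we have $|\beta|\le\sqrt S$. By (2.1), we also have $d\mathbf P_\theta=e^{-Q(\theta)/2}d\nu$ there, with a measure $\nu$ that does not depend on $\theta$. In particular,

$$\int_{\mathfrak A}e^{-Q(\theta')/2}\,d\nu\le1\qquad\text{for every }\theta'\in\mathbb R^2.\tag{2.5}$$

Set $\Lambda^2=4\log(1+S)+2\lambda^2$. By (2.2) we may discard the event $Q(\theta)>\Lambda^2$. Split $\mathfrak A$ into $O(n^2)$ events on which $s\le\sqrt w<2s$ and $\delta\le V_{22}^{-1/2}<2\delta$, with dyadic numbers $s,\delta$. Fix one such event $\mathfrak A'$.

Partition the $\eta$-axis into intervals $J$ of length $\delta$, and call the segments $\{a\}\times J$ cells. Spreading $\mu$ uniformly over each cell produces a probability density $F$ on $\mathbb R^2$ that is constant on cells. The random parallelogram

$$R=\{|a-\widehat a|\le2\Lambda s,\ \ |\eta-\widehat\eta+\beta(a-\widehat a)|\le3\Lambda\delta\}$$

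has area $24\Lambda^2s\delta$ and contains the cell of every $\theta$ with $Q(\theta)\le\Lambda^2$.

Let $y\ge0$ be the smallest number with $|R\cap\{F>y\}|\le\epsilon s\delta$. Let $D$ consist of those $a$ for which the vertical section of $R\cap\{F>y\}$ has length at least $\delta$. Then $|D|\le\epsilon s$.

If $Q(\theta)\le\Lambda^2$ and $a\notin D$, the cell of $\theta$ lies in $R\cap\{F\le y\}$. Such $\theta$ have prior mass at most $y|R|$. So $\mathfrak A'$ contributes to the probability in question at most

$$24\Lambda^2s\delta\,e^{-\lambda^2/2}\int_{\mathfrak A'}y\,d\nu.\tag{2.6}$$

Let $\mathcal M$ be the maximal operator over all parallelograms with the horizontal and vertical dimensions of $R$ and slope at most $\sqrt S$ in modulus. Divide $a$ by $4\Lambda s$ and $\eta$ by $12\Lambda s\sqrt S$. Each parallelogram then has area $d=\delta/(2s\sqrt S)\in[1/(4S),1]$ and fits in a $3\times3d$ rectangle. Thus (2.4) gives $\|\mathcal M\sqrt F\|_2^2\le Cn$.

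By minimality of $y$, we have $|R\cap\{F\ge y\}|\ge\epsilon s\delta$. Hence $\mathcal M\sqrt F\ge\epsilon\sqrt y/(24\Lambda^2)$ throughout $R$. The ellipse $\{Q\le1\}\subset R$ has area at least $\pi s\delta$, so

$$s\delta\,y\le C\epsilon^{-2}\Lambda^4\int(\mathcal M\sqrt F)^2(\theta')\,e^{-Q(\theta')/2}\,d\theta'.$$

Integrate with respect to $\nu$ and use (2.5). This bounds (2.6) by $C\epsilon^{-2}\Lambda^6ne^{-\lambda^2/2}$. Summing over the events $\mathfrak A'$ and using $\Lambda^2\le Cn\lambda^2$ finishes the proof. □

The choice $\epsilon=1$, $\lambda^2=13\log n$ gives $\ell_2(S)\le C\sqrt{\log\log S}$.

2.4. **Three parameters with one dominant direction.** Let $\lambda_2(V)$ be the middle eigenvalue of $V$. In this subsection the stopping convention is relaxed to $\operatorname{tr}V\le S^3$.

**Proposition 2.1.** *Let $p=3$, $\epsilon>0$ and $n\ge n_0(\epsilon)$. For every design with $\operatorname{tr}V\le S^3$ and every prior on $\{|\theta|\le n\}$, there are nine data-dependent points $\theta^{(i)}$ such that, under the joint law $\mathbf P$ of parameter and data,*

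$$\mathbf P\big(\lambda_2(V)\le n^2,\ \min_i\|\theta-\theta^{(i)}\|_V>n^{1/3+\epsilon}\big)\le Cn^{-2}.$$

*Proof.* Write $x\prec y$ if, for all $\epsilon',k>0$, the probability of $x>n^{\epsilon'}y$ is at most $n^{-k}$ for large $n$, uniformly in the design, the prior and the labels introduced below. Polynomially many such relations hold simultaneously. All time integrals are over $[0,T]$ unless indicated.

*Step 1: coordinates.* By symmetry, it suffices to treat the event where $V_{33}>0$ is the largest diagonal entry. Write $\theta=(a,\eta)$ and $f=(u,\varphi)$, with $a,u\in\mathbb R^2$. Define

$$A_t=n^{-2}+\int_0^t\varphi^2ds,\qquad\beta_t=A_t^{-1}\int_0^t\varphi u\,ds,\qquad g=u-\varphi\beta,\qquad r=\varphi A^{-1/2},$$

$$G=\int gg^*dt,\qquad\zeta_t=A_t^{1/2}(\eta+\beta_t^*a)-A_t^{-1/2}\int_0^t\varphi\,dX.$$

The measure $d\tau=r^2dt=d\log A$ has mass at most $Cn$. We denote the norm of $L^2(d\tau)$ by $\|\cdot\|$. Differentiation in time verifies that

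$$\|(a,\eta)\|_V^2+n^{-2}\eta^2=\|a\|_G^2+A_T(\eta+\beta_T^*a)^2.\tag{2.7}$$

Take $a$ to be the $i$-th unit vector and $\eta=-V_{i3}/V_{33}$. Eigenvalue interlacing then gives $G_{ii}\le3\lambda_2(V)+n^{-2}$. We may therefore stop when $\int_0^t|g|^2ds$ reaches $7n^2$, without affecting the event of interest.

Direct substitution shows that

$$\theta^*f=r\zeta+g^*a+\text{an observable term}.\tag{2.8}$$

Under $\mathbf P_\theta$ we have $\zeta_t=A_t^{-1/2}(n^{-2}\eta-\int_0^t\varphi\,dW)$, so that $d\zeta=-\frac12\zeta\,d\tau-r\,dW$. By (2.3), each moment of $\sup_t|\zeta_t|$ is bounded by a power of $\log n$.

*Step 2: labels.* Cover the range of $a$ by $O(n^8)$ disjoint squares of side $n^{-3}$, with labels $j$. Choose points $a_j$ in them, no three collinear. Let $\mathbf P_j$ be the law conditional on the label $j$, and let $\pi_t(j)$ be its posterior probability.

Call $j$ *alive* if $\pi_T(j)\ge n^{-10}$. The true label is alive with probability $1-O(n^{-2})$. From now on, a relation involving labels is asserted only on the event that they are alive.

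Every observable event $E$ satisfies $\mathbf P(E,\ j\text{ alive})\le n^{10}\mathbf P_j(E)$. Together with Doob's inequality under $\mathbf P_j$, this yields

$$\sup_t\mathbf E_j(|\zeta_t|^k\mid\mathcal F_t)\prec1\qquad\text{for each fixed }k.\tag{2.9}$$

Put $b_t=\mathbf E(\theta^*f_t\mid\mathcal F_t)$ and $\delta^j_t=\mathbf E_j(\theta^*f_t\mid\mathcal F_t)-b_t$. The process $B_t=X_t-\int_0^tb\,ds$ is a Wiener process under $\mathbf P$, and

$$\pi_T(j)=\pi_0(j)\exp\Big(\int\delta^jdB-\tfrac12\int(\delta^j)^2dt\Big).$$

The exponential supermartingale of $\frac12\int\delta^jdB$ gives $\mathbf P(j\text{ alive},\int(\delta^j)^2dt>x)\le n^5e^{-x/8}$. Hence

$$\int(\delta^j)^2dt\prec1.\tag{2.10}$$

*Step 3: posterior cumulants.* Denote by $\mathbf E_t^j$ and $\operatorname{Cov}_t^j$ the expectation and covariance given $\mathcal F_t$ and the label $j$. For a polynomial $\phi$, Itô's formula applied to Bayes' formula gives the filtering equation

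$$d\,\mathbf E_t^j\phi(\zeta)=\tfrac12\mathbf E_t^j(\phi''-\zeta\phi')\,d\tau+\big[\operatorname{Cov}_t^j(\phi,\,r\zeta+g^*a)-r\mathbf E_t^j\phi'\big](dB-\delta^jdt).\tag{2.11}$$

Let $m=\kappa_1$, $v=\kappa_2$, $\kappa_3,\dots$ denote cumulants. For a polynomial $P$ in them, $P^j$ is its value at the conditional law of $\zeta_t$ given $\mathcal F_t$ and $j$.

If $g$ and $\delta^j$ were absent from (2.11), we would have $dP=\mathcal LP\,d\tau+r\,\mathcal DP\,dB$. Here $\mathcal D$ is a derivation and $\mathcal L(PQ)=P\mathcal LQ+Q\mathcal LP+\mathcal DP\,\mathcal DQ$. On the formal series $\Psi(y)=\sum\kappa_ky^k/k!$ these operators act by

$$\mathcal D\Psi=\Psi'-m-y,\qquad\mathcal L\Psi=\tfrac12y\Psi'-my-\tfrac12(\Psi'-m)^2.$$

Such equations are familiar from stochastic localization [7]. In particular,

$$\begin{gathered}\mathcal Dm=v-1,\qquad\mathcal D\kappa_k=\kappa_{k+1}\quad(k\ge2),\\ \mathcal Lm=-m/2,\qquad\mathcal Lv=v-v^2,\qquad\mathcal L\kappa_4=2\kappa_4-3\kappa_3^2-4v\kappa_4.\end{gathered}\tag{2.12}$$

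The exact equation is

$$dP^j=(\mathcal LP)^jd\tau+\big(r(\mathcal DP)^j+e_1\big)dB+(re_2+e_3)\,dt,$$

where $e_2=-(\mathcal DP)^j\delta^j$. Since $a$ varies by $O(n^{-3})$ within a square, (2.9) gives, uniformly in time,

$$|e_1|\prec n^{-3}|g|,\qquad|e_3|\prec n^{-3}|g|\,\big(|r|+|\delta^j|+n^{-3}|g|\big).$$

Consequently,

$$n^2\int e_1^2\,dt+\int e_2^2\,dt+\int|e_3|\,dt\prec1.\tag{2.13}$$

*Step 4: interpolation.* Fix at most four labels and numbers $c_j$ with $\sum c_j=0$ and $\max|c_j|=1$. Write $[P]=\sum c_jP^j$. Itô's formula for $[P][Q]$ yields

$$\Big|\int\big([P][\mathcal LQ]+[Q][\mathcal LP]+[\mathcal DP][\mathcal DQ]\big)d\tau\Big|\prec1+\|[P]\|+\|[Q]\|.\tag{2.14}$$

Indeed, the boundary terms are $\prec1$ by (2.9). The stochastic integrals have quadratic variation $\prec1+\|[P]\|^2+\|[Q]\|^2$ and are controlled by (2.3). The other terms are controlled by (2.13) and the Cauchy–Schwarz inequality.

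We deduce that

$$\|[\mathcal LP]\|+\|[\mathcal DP]\|\prec1+\|[P]\|.\tag{2.15}$$

This resembles Norris's lemma [15], but it is important here that no power is lost. Put $x_k=1+\|[\mathcal L^kP]\|$ and $y_k=\|[\mathcal D\mathcal L^kP]\|$. Apply (2.14) to the pairs $(\mathcal L^kP,\mathcal L^kP)$ and $(\mathcal L^kP,\mathcal L^{k+1}P)$ to get

$$y_k^2\prec x_kx_{k+1},\qquad x_{k+1}^2\prec x_kx_{k+2}+y_ky_{k+1}+x_{k+1}.$$

Hence $x_{k+1}^2\prec x_kx_{k+2}$. For every fixed $k$, it follows that $(x_1/x_0)^k\prec x_k/x_0\prec\sqrt n$. Since $k$ is arbitrary, $x_1\prec x_0$, and then $y_0\prec x_0$. This proves (2.15).

By (2.8) and (2.10), $\|[m]\|$ differs from $\|\sum c_ja_j\|_G$ by a quantity $\prec1$. By (2.14) with $P=Q=m$, it also differs from $\|[v]\|$ by a quantity $\prec1$. Thus

$$\Big|\,\|[v]\|-\big\|\textstyle\sum c_ja_j\big\|_G\Big|\prec1.\tag{2.16}$$

Any four points $a_j$ in the plane have an affine dependence $\sum c_ja_j=0$. For these coefficients, $\|[v]\|\prec1$. From (2.12),

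$$v^2=v-\mathcal Lv,\qquad\kappa_3^2=(\mathcal L-2)\mathcal D^2v+2\mathcal D^2(v^2),\qquad2v^3=2v^2+\kappa_3^2-\mathcal L(v^2).$$

Repeated use of (2.15) therefore gives

$$\|[v]\|+\|[v^2]\|+\|[v^3]\|\prec1.\tag{2.17}$$

*Step 5: covering.* The relations (2.16) for all pairs and (2.17) for all quadruples hold simultaneously. In this step write $v_j$ for the variance process of label $j$.

In a quadruple choose $i$ with $|c_i|=1$, and let $\Pi(x)=\prod_{j\ne i}(x-v_j)$. Uniformly in time,

$$\prod_{j\ne i}|v_i-v_j|=\Big|\sum_jc_j\Pi(v_j)\Big|\prec|[v]|+|[v^2]|+|[v^3]|.$$

So the smallest gap among the four variances is dominated by the cube root of the right side. By (2.17) and Hölder's inequality, the $L^2(d\tau)$ norm of this gap is $\prec n^{1/3}$.

Now take any ten alive labels. Choose three of their points spanning a triangle of maximal area. Let $h_t$ be the affine function on $\mathbb R^2$ that equals $v_j(t)$ at these vertices. All ten points have barycentric coordinates bounded by one in modulus, so $\|v_j-h(a_j)\|\prec1$ by (2.17). It follows that there is a positive process $\varrho$, with $\|\varrho\|\prec n^{1/3}$, such that at each time the ten values $h_t(a_j)$ split into at most three groups of diameter at most $\varrho_t$.

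Let $\Gamma=\int\nabla h\,\nabla h^*d\tau$. We claim that two of the points are within $C\|\varrho\|$ in the seminorm $\|\cdot\|_\Gamma$. If $\Gamma$ has rank two, change coordinates so that $\Gamma=I$. Call a time good if $|\nabla h_t|>\varrho_t/(2\|\varrho\|)$. At a good time the points lie in three strips of width $2\|\varrho\|$ normal to $\nabla h_t$.

The good times contribute at least $\frac34I$ to $\Gamma$, whose trace is two. Hence there are two good times whose gradients make an angle with squared sine at least $3/8$. Their strips form nine parallelograms of diameter $O(\|\varrho\|)$, and one of these contains two points. For rank one a single good time suffices, and rank zero is trivial. This proves the claim.

For this pair, $\|v_i-v_j\|\prec n^{1/3}$, so $\|a_i-a_j\|_G\prec n^{1/3}$ by (2.16). Thus a maximal family of alive points that is $n^{1/3+\epsilon/2}$-separated in $\|\cdot\|_G$ has at most nine members. Complete each member by the value of $\eta$ that makes $\zeta_T=0$. The true parameter has $|\zeta_T|\prec1$, and (2.7) proves the proposition. □

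2.5. **Bound for three parameters.**

**Theorem 2.2.** *Let $p=3$, $\epsilon>0$ and $S\ge S_0(\epsilon)$. For every design there is a random set $\mathcal C$ with $|\mathcal C|\le(\log S)^{1/3+\epsilon}\sqrt w$ on $\mathfrak A$ and*

$$\sup_\theta\mathbf P_\theta(\theta_1\notin\mathcal C,\ \mathfrak A)\le C/\log S.$$

*Proof.* We show that, for any prior, $\theta$ lies on $\mathfrak A$ in one of boundedly many data-dependent sets of $V$-diameter $O(n^{1/3+\epsilon/2})$, except with probability $O(1/n)$. Projection on the first coordinate and Lemma 2.1 then give the theorem.

Partition $\mathbb R^3$ into cubes of side $\sqrt S$. By (2.2), only the at most eight cubes within distance $C\sqrt n$ of $\widehat\theta$ need be considered. Treating each conditional prior separately and translating, we may assume $|\theta|^2\le S$.

Put $H_t=V_t+S^{-1}I$, $\widetilde\theta_t=H_t^{-1}\int_0^tf\,dX$ and $\Lambda_t=\log\det(SH_t)\le Cn$. Define

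$$e_t(\theta)=f_t^*(\widetilde\theta_t-\theta),\qquad Q_t(\theta)=\|\widetilde\theta_t-\theta\|_{H_t}^2+\int_0^te_s(\theta)^2ds.$$

This is an observable quadratic polynomial in $\theta$, with quadratic part between $H_t$ and $2H_t$. Itô's formula gives the continuous form of the recursion of [11]:

$$Q_t(\theta)=|\theta|^2/S+\Lambda_t+2\int_0^te_s(\theta)\,dW_s.$$

Apply (2.3) up to the first time that $|Q_t-\Lambda_t|=n^{2/3}$. Until then, the quadratic variation is $O(n)$. Hence, with probability $1-O(1/n)$, the true parameter belongs to

$$\Theta=\{\theta:\ |Q_t(\theta)-\Lambda_t|\le n^{2/3}\text{ for all }t\le T\}.$$

Let $\sigma_i=\inf\{t:\Lambda_t=i\}\wedge T$ for $0\le i\le Cn$. Then $H_{\sigma_{i+1}}\le eH_{\sigma_i}$. Let $\sigma$ be the first of these times at which the middle eigenvalue of $H_T$ relative to $H_\sigma$ is at most $n^2$. On $\mathfrak A$ this eigenvalue starts above $S$, so at $\sigma$ it lies in $[n^2/e,n^2]$.

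*Before $\sigma$.* The set $\Theta$ is within $H_T$-distance $C\sqrt n$ of $\widetilde\theta_T$. It is therefore within $H_\sigma$-distance $Cn^{-1/2}$ of a line. The function $\sqrt{Q_\sigma}$ is $\sqrt2$-Lipschitz in the $H_\sigma$-norm, so projection on this line changes $Q_\sigma$ by $O(1)$.

On the line, the condition $|Q_\sigma-\Lambda_\sigma|\le2n^{2/3}$ defines at most two intervals of $H_\sigma$-length $O(n^{1/3})$. (Lines crossing thin shells are used in a similar way in [6].) Thus $\Theta$ is a union of two sets of $V_\sigma$-diameter $O(n^{1/3})$.

*After $\sigma$.* For each fixed $i$, condition on $\mathcal F_{\sigma_i}$ and use the parameter $H_{\sigma_i}^{1/2}(\theta-\widetilde\theta_{\sigma_i})$. On $\Theta$ its norm is at most $n$. Apply Proposition 2.1 to the remaining experiment, taking as prior the current posterior restricted to this ball. A union bound over $i$ costs $O(1/n)$.

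At the index corresponding to $\sigma$ the eigenvalue condition of the proposition holds. We obtain nine sets of $(V-V_\sigma)$-diameter $O(n^{1/3+\epsilon/2})$, one of which contains $\theta$. Their intersections with the two parts of $\Theta$ are the required sets. □

## 3. LOWER BOUNDS

**Lemma 3.1.** *Fix a design and $z$. Suppose that for every $s$ in an interval of length $L$ there is a prior on $\{z^*\theta=s\}$ under which the law of the data is within total variation $\delta$ of one law $\mathbf Q$. Suppose also that $\mathbf Q(\mathfrak A,\ w\le w_0)\ge1-\delta$. Then*

$$\ell_p(S)\ge(1-\alpha-2\delta)L/\sqrt{w_0}.$$

*Proof.* If $\mathcal C$ satisfies (1.4), then $\mathbf Q(s\in\mathcal C,\ \mathfrak A,\ w\le w_0)\ge1-\alpha-2\delta$. Integrate over $s$. □

Only probabilities of subsets of $\mathfrak A$ enter, so we may ignore the stopping convention of Subsection 2.1. A deterministic design with $V=I$ gives $\ell_p(S)\ge c$ for every $p$.

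Both constructions below use regressors that cancel a posterior mean in the drift. This idea comes from the lower bounds in [12, 10]. Here it has to work for a continuum of hypotheses at once.

3.1. **Four or more parameters.** Let $\theta=(a,\eta)\in\mathbb C^2=\mathbb R^4$ and $z^*\theta=\operatorname{Re}a$. We first allow a complex observation, with $W$ a standard planar Wiener process:

$$dY_t=\big(\eta-\tfrac12m_t-\tfrac12a\overline m_t\big)dt+dW_t,\qquad m_t=\int_0^t\frac{dY_r}{1+r},\qquad t\le T=\sqrt S.$$

The equivalent observation $X_t=Y_t+\frac12\int_0^tm\,ds$ has drift $\eta-\frac12a\overline m_t$, which is linear in $\theta$.

Take $a=e^{2i\psi}$ and $\eta=\xi e^{i\psi}$, with $\xi\sim\mathcal N(0,1)$. Then $\frac12(m+a\overline m)$ is the projection of $m$ on the line $e^{i\psi}\mathbb R$. The component of $Y$ orthogonal to this line is a Wiener process.

The components along the line, marked by primes, satisfy $dY'=(\xi-m')dt+dW'$, so that $m'_t=(\xi t+W'_t)/(1+t)$. Thus $m'$ is the posterior mean of $\xi$, and $Y'$ is its innovation Wiener process. It follows that $Y$ is a standard planar Wiener process for every $\psi$, while $\operatorname{Re}a$ ranges over $[-1,1]$.

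The information form is $\int_0^T|\eta-\frac12a\overline m_t|^2dt$. Under the common law, scaling shows that the variables

$$\min_{x\in\mathbb C}\int_{2^k-1}^{2^{k+1}-1}|m_t-x|^2dt,\qquad k=0,1,\dots,$$

are i.i.d. and positive. So the form is at least $cn|a|^2$ with probability tending to one, and then $w\le C/n$.

The variable $\sup_t|m_t|$ is bounded in probability. On unit vectors with $cn|a|^2<2$, the form is therefore at least $T/2$ with probability tending to one. Hence $2I\le V\le SI/2$ with probability tending to one.

To obtain a scalar observation, freeze the regressor $\overline m_t$ on a fine time grid. By Girsanov's formula and Pinsker's inequality, the change in the law of the data tends to zero with the mesh, uniformly in $\psi$. The information matrix also converges. On each grid interval both real channels now have constant regressors, so they can be observed one after the other. This is a design of the form (1.3).

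Lemma 3.1 gives $\ell_4(S)\ge c\sqrt n$. For $p>4$, set the other coordinates to zero and observe each of them for one unit of time.

*Remark* 3.1. With real $Y$ and $\eta$, the same construction confuses $a=1$ with $a=-1$. For $\alpha<1/2$ this recovers, in our normalization, the known lower bound $c\sqrt{\log S}$ for intervals when $p\ge2$.

3.2. **Three parameters.** Let $K$ be a large integer, and put

$$q=K^2,\qquad\rho=q^8,\qquad L=c_0K^{-1/6},$$

with a small constant $c_0$. We first describe an experiment that nearly confuses the points of a parabola. We then store $K$ copies of its nuisance variable in the digits of one parameter.

*Step 1: an ideal stage.* Let $0\le s\le L$, $\xi\sim\mathcal N(0,(1+s)^{-1})$, and $a\in\mathbb R^2$ with $|a-(s,s^2)|\le2q^{-2}$. Observe

$$dY_t=(\xi+a^*u_t)\,dt+dW_t,\qquad t\le q,$$

where

$$dB_t=dY_t-\frac{Y_t}{1+t}\,dt,\qquad u_t=\int_0^t\big((1+r)^{-2},\,-(1+r)^{-3}\big)^*dB_r.\tag{3.1}$$

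Then observe $\xi+a^*\widetilde u$ exactly, where $\widetilde u$ is $u_q$ rounded to $q^{-1}\mathbb Z^2$. Denote the law of these data by $\mathbf Q_{s,a}$. Under $\mathbf Q_{0,0}$, the process $B$ is a Wiener process.

The posterior mean of $\xi$ is $m_t=(Y_t-\int_0^ta^*u\,dr)/(1+s+t)$. The difference between the predicted drifts under $\mathbf Q_{s,a}$ and $\mathbf Q_{0,0}$ is $\Delta_t=m_t+a^*u_t-Y_t/(1+t)$. It satisfies

$$d\Delta_t=-\frac{\Delta_t\,dt}{1+s+t}+\Big(\frac1{1+s+t}-\frac1{1+t}+\frac{a_1}{(1+t)^2}-\frac{a_2}{(1+t)^3}\Big)dB_t.$$

By Taylor's formula the bracket is $O\big((s^3+q^{-2})(1+t)^{-2}\big)$. Solving the equation gives $\mathbf E_{0,0}\Delta_t^2\le C(s^6+q^{-4})(1+t)^{-2}$.

Given the path, the last observation is Gaussian under both laws. The variances are $(1+q)^{-1}$ and $(1+s+q)^{-1}$, and the means differ by $\Delta_q+O(1/q)$. The Kullback–Leibler divergence therefore satisfies

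$$\mathrm{KL}(\mathbf Q_{0,0}\,\|\,\mathbf Q_{s,a})\le C(s^6+1/q).\tag{3.2}$$

For $K$ independent stages the total variation distance is at most $Cc_0^3+o(1)$.

*Step 2: the priors.* Take $\theta=(a,\eta)$ and $z=(1,q^{-4},0)^*$. Let $x$ range over the points of $q^{-6}\mathbb Z^2$ whose second coordinate lies in a given half-open interval of length $q^{-2}$. Then $x_1+q^{-4}x_2$ ranges over all of $q^{-10}\mathbb Z$.

Given $s\in[0,L]$, round it down to $q^{-10}\mathbb Z$. Represent the result by a point $x^{(0)}$ with second coordinate in $[s^2,s^2+q^{-2})$. The remainder, multiplied by $\rho$, lies in $[0,q^{-2})$. Treat it in the same way, with second coordinate in $[0,q^{-2})$, and continue. This gives

$$a=\sum_{l\ge0}\rho^{-l}x^{(l)},\qquad a_1+q^{-4}a_2=s,$$

where $x^{(l)}\in q^{-6}\mathbb Z^2$, $|x^{(0)}-(s,s^2)|\le2q^{-2}$, and $|x^{(l)}|\le2q^{-2}$ for $l\ge1$.

Let $\xi_0,\dots,\xi_{K-1}$ be independent $\mathcal N(0,(1+s)^{-1})$ variables. Let $\widetilde\xi_k$ be their roundings to $q^{-7}\mathbb Z$, with $\widetilde\xi_k=0$ for $k\ge K$. The prior attached to $s$ is the law of $(a,\eta)$ with $\eta=\sum_k\rho^{-k}\widetilde\xi_k$.

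*Step 3: the design.* In (1.3) one can observe any affine function of $\theta$ determined by the past. One uses its linear part as the regressor and adds the known constant to the drift.

Start with $F_0(\theta)=\eta$. Stage $k=0,\dots,K-1$ has two parts.

1. Observe $F_k(\theta)+a^*u_t$ for time $q$, computing $u$ from the current path by (3.1). Let $\widetilde u_k$ be $u_q$ rounded to $q^{-1}\mathbb Z^2$.
2. Observe $F_k(\theta)+a^*\widetilde u_k$ for time $q^{15}$, and round the average to the nearest $y_k\in q^{-7}\mathbb Z$. Set $F_{k+1}(\theta)=\rho\,(F_k(\theta)+a^*\widetilde u_k-y_k)$.

This rule does not depend on $s$. To analyse it, put

$$\chi_k=\sum_{i<k}\widetilde u_i^*x^{(k-i)},\qquad\xi_k'=\xi_k+\chi_k,\qquad y_k^\circ=\widetilde\xi_k+\chi_k+\widetilde u_k^*x^{(0)}.$$

All products $\widetilde u_i^*x^{(l)}$ belong to $q^{-7}\mathbb Z$. Hence $y_k^\circ$ is the rounding of $\xi_k'+\widetilde u_k^*x^{(0)}$. If $y_i=y_i^\circ$ for all $i<k$, induction gives

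$$F_k(\theta)=\sum_{l\ge k}\rho^{k-l}\Big(\widetilde\xi_l+\sum_{i<k}\widetilde u_i^*x^{(l-i)}\Big).\tag{3.3}$$

Call the run regular as long as all $|\xi_l|\le\log K$, all $|u_t|\le\log K$, and all completed stages have $y_i=y_i^\circ$. During a regular run, (3.3) shows that the two drifts in stage $k$ are

$$\xi_k'+u_t^*x^{(0)}+O(q^{-7})\qquad\text{and}\qquad y_k^\circ+O(q^{-8}\log K).$$

We make two modifications. First, drop these error terms. Their squares have total time integral $O(Kq^{-1}\log^2K)=o(1)$. In the modified experiment $\xi_k$ is independent of the earlier stages. Second, replace the $\xi_k'$ by independent $\mathcal N(0,(1+s)^{-1})$ variables. The shifts thereby removed satisfy $\sum\chi_k^2=o(1)$ on regular runs. By Girsanov's formula and Pinsker's inequality, both modifications cost $o(1)$ in total variation up to the first failure of regularity.

The resulting data are obtained from $K$ independent ideal stages with parameters $(s,x^{(0)})$, by rounding the last observations and adding Wiener noise. This operation does not depend on $s$. Let $\mathbf Q$ be the law that it produces from $\mathbf Q_{0,0}$.

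Under $\mathbf Q$, each $u$ is a Gaussian martingale of bounded variance. Each decoding error has probability $O(e^{-cq})$. Together with (3.2), this bounds the probability of an irregular run by $Cc_0^3+o(1)$. Thus, uniformly in $s$, the law of the actual data is within $Cc_0^3+o(1)$ of $\mathbf Q$.

*Step 4: the information.* For $h=(b,\eta)$ with $b\in\mathbb R^2$, each stage contributes to $h^*Vh$ at least

$$\min_{x\in\mathbb R}\int_0^1(x+b^*u_t)^2dt.$$

Under $\mathbf Q$ these quadratic forms in $b$ are i.i.d. Their mean is positive definite, because $(1+t)^{-2}$ and $(1+t)^{-3}$ are linearly independent. So, with probability tending to one, $h^*Vh\ge cK|b|^2$ for all $h$, and $w\le C/K$.

If $|h|=1$ and $cK|b|^2<1$, the first stage of a regular run contributes at least $q/2$. Hence $V\ge I$. Also, the regressors are $O(\rho^K\log K)$ and the total time is at most $2Kq^{15}$, so $V\le\rho^{3K}I$.

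Choose $K$ maximal with $\rho^{3K}\le S$. Then $K$ is of order $n/\log n$. For small enough $c_0$, Lemma 3.1 gives

$$\ell_3(S)\ge cL\sqrt K\ge c'(n/\log n)^{1/3}.$$

This completes the proof of Theorem 1.1. □

## 4. STATISTICAL APPLICATIONS

We now state the upper bounds for both examples and an arbitrary information level.

**Theorem 4.1.** *Consider the model (1.2) or (1.3), with a known design rule and a known stopping rule. Let $b>0$, $S\ge3$, $z\ne0$ and $\mathfrak A_b=\{bI\le V\le bSI\}$.*

*(i) If $p=2$, then for every $\lambda\ge1$ there is a set $\mathcal C$ with $|\mathcal C|\le(2\lambda+1)\sqrt w$ on $\mathfrak A_b$ and*

$$\sup_\theta\mathbf P_\theta(z^*\theta\notin\mathcal C,\ \mathfrak A_b)\le C(\lambda\log S)^6e^{-\lambda^2/2}.$$

*(ii) If $p=3$, then for every $\epsilon>0$ and $S\ge S_0(\epsilon)$ there is a set $\mathcal C$ with $|\mathcal C|\le(\log S)^{1/3+\epsilon}\sqrt w$ on $\mathfrak A_b$ and*

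$$\sup_\theta\mathbf P_\theta(z^*\theta\notin\mathcal C,\ \mathfrak A_b)\le C/\log S.$$

*Proof.* Rescaling $\theta$ reduces to $b=1$. For (1.3), apply Theorems 2.1 and 2.2. Embed (1.2) in (1.3) by using the regressor $f_t/\sigma_t$ on $(t-1,t]$. The added Brownian bridges are independent of the original data, and their law does not depend on $\theta$. Average the function $\phi$ in Lemma 2.1 over them before thresholding. The resulting sets depend on the original data only. □

On $\mathfrak A_b$ we have $w\le|z|^2/b$. Let $S\to\infty$ with $z$ and the level fixed. The lengths of these sets then tend to zero if $b/\log\log S\to\infty$ for two parameters, and if $b\ge(\log S)^{2/3+\epsilon}$ for some $\epsilon>0$ for three parameters. The intervals obtained from (2.2) require $b/\log S\to\infty$.

We do not know whether the factor $\sqrt{\log\log S}$ is needed for $p=2$, or whether the sets for $p=2,3$ can be computed efficiently.
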